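# Subgradient Algorithm on Riemannian Manifolds: The Weakest Scale-Invariant Lower Curvature Bound for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geodesic subgradient algorithm is known to converge on complete manifolds of nonnegative sectional curvature. We prove that a scale-invariant pointwise lower bound on the curvature guarantees convergence only if it implies this hypothesis. Suppose that such a bound allows a negative sectional curvature, as positive Ricci curvature does in dimension at least 3. Then, for each nonsummable stepsize sequence, there are a complete metric satisfying the bound and a smooth strictly convex function with a minimizer for which the iterates go to infinity from an open set of starting points. Under the same bound, no deterministic method that learns the metric and a Lipschitz convex function through a fixed number of geodesic queries improves on the worst-case error of its starting point. Scale invariance cannot be omitted: the algorithm converges if the negative part of the sectional curvature grows at most like a power, less than 1/2, of the Ricci curvature in the same direction.

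**Key Words.** Convex programming, subgradient methods, Riemannian manifolds, Ricci curvature, oracle complexity.

## 1. Introduction

A convex function on a complete Riemannian manifold can be minimized by steps along geodesics. Ferreira and Oliveira (Ref. 1) extended the subgradient method in this way. Using the Toponogov theorem, they proved convergence when the sectional curvature $K$ is nonnegative, and they left open whether a curvature hypothesis is needed.

Later work replaced $K\ge0$ by $K\ge H$, for a constant $H$, and added complexity estimates (Refs. 2–6). Lower bounds in hyperbolic space show that these estimates must deteriorate as $H\to-\infty$ (Refs. 7–10). Curvature-free estimates are known on Hadamard spaces for functions with horospherically convex sublevel sets (Ref. 11). These results do not say which curvature matters, because in hyperbolic space all notions of curvature are negative together. In much of geometric analysis a Ricci bound can replace a sectional bound, and one might expect the same here.

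We settle this question for all scale-invariant pointwise lower curvature bounds at once (Definition 2.1), in every dimension $n\ge2$. By Theorem 5.4, there are only two possibilities.

- The bound implies $K\ge0$. Then the algorithm converges, and $N$ steps give error at most $N^{-1/2}$ on normalized Lipschitz problems.
- The bound does not imply $K\ge0$. Then every nonsummable stepsize sequence fails on some smooth strictly convex problem, from an open set of starting points. Moreover, when the metric is accessed through an oracle, the worst-case normalized error of every deterministic method is at least 1, for every $N$.

For $n\ge3$, the second case includes positive Ricci curvature and even 2-positive curvature operator. In particular, the open question of Ref. 1 has a negative answer within these classes. Theorem 5.5 gives a new sufficient condition, not scale invariant, that places no constant lower bound on $K$.

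The main tool is Theorem 4.1. In the second case, an arc along which the objective is strictly convex can be made a geodesic by a uniformly small conformal change, keeping the curvature bound and, after a $C^1$-small correction, the convexity of the objective.

Some ideas come from elsewhere. Logarithmic cutoffs are used by Bär and Hanke (Ref. 12) to deform a metric while fixing its first derivatives along a subset; here the first derivatives must change. Absorbing errors into the large curvature of a thin tube goes back to Gromov and Lawson (Ref. 13), and Hoelzel (Ref. 14) treated general curvature cones. Colding and Naber (Ref. 15) showed that a lower Ricci bound does not control angles between geodesics. Theorem 5.3 uses a resisting oracle, as in Ref. 16.

## 2. Basic Concepts

Manifolds are smooth, connected, and of dimension $n\ge2$. Standard facts can be found in Refs. 17 and 18. A function is convex if it is convex along every geodesic.

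Let $\mathcal R_n$ be the space of algebraic curvature operators, that is, the symmetric operators on $\Lambda^2\mathbb R^n$ satisfying the first Bianchi identity. For orthonormal $v,w$, the sectional curvature of $R$ is
$$K(v,w)=\langle R(v\wedge w),v\wedge w\rangle .$$
Inequalities between operators are meant as inequalities of quadratic forms.

For a symmetric operator $A$ on $\mathbb R^n$, define $\widehat A\in\mathcal R_n$ by
$$\widehat A(v\wedge w)=Av\wedge w+v\wedge Aw .$$
If $A$ has eigenvalues $a_i$, then $\widehat A$ has eigenvalues $a_i+a_j$, $i<j$. Hence $A\ge0$ implies $\widehat A\ge0$.

**Definition 2.1.** A *curvature condition* is a nonempty set $\mathcal C\subset\mathcal R_n$ such that:

- (i) $\mathcal C$ is invariant under $O(n)$;
- (ii) $\lambda R\in\mathcal C$ whenever $R\in\mathcal C$ and $\lambda>0$;
- (iii) $R'\in\mathcal C$ whenever $R\in\mathcal C$, $R'\in\mathcal R_n$ and $R'\ge R$.

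A metric *satisfies* $\mathcal C$ if its curvature operator lies in $\mathcal C$ at every point. We call $\mathcal C$ *flexible* if one of its elements has a negative sectional curvature.

Property (ii) is scale invariance, and (iii) says that $\mathcal C$ is a lower bound. We do not assume that $\mathcal C$ is convex, open, or closed. Its interior is denoted by $\mathcal C^\circ$.

**Definition 2.2.** A pair $(g,f)$, consisting of a smooth complete metric and a smooth function, is *admissible* if $g$ satisfies $\mathcal C^\circ$ and $\operatorname{Hess}f>0$ everywhere. A *$\delta$-modification* of $(g,f)$ in an open set $V$ is an admissible pair $(e^{2u}g,f+p)$ with
$$u,p\in C_c^\infty(V),\qquad |u|,\ |p|,\ \|dp\|\le\delta .$$

**Lemma 2.1.** Let $\tilde g=e^{2u}g$, and identify orthonormal frames by rescaling. Then
$$e^{2u}\tilde R=R-\widehat{A_u},\qquad A_u=\operatorname{Hess}u-du\otimes du+\tfrac12\|du\|^2g, \tag{1}$$
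$$\widetilde{\operatorname{Hess}}\,F=\operatorname{Hess}F+\Gamma(du,dF),\qquad \Gamma(a,b)=\langle a,b\rangle g-a\otimes b-b\otimes a. \tag{2}$$
A unit-speed curve $c$ is a $\tilde g$-geodesic if $u=0$ and $\operatorname{grad}u=\nabla_{c'}c'$ along $c$.

**Proof.** These follow from the formulas for a conformal change of connection and curvature; see Ref. 17, Theorem 1.159. □

## 3. Definition of the Problem and the Algorithm

Let $M$ be complete, let $f:M\to\mathbb R$ be convex, and put $f^*=\inf_M f$. A vector $s\in T_xM$ belongs to the subdifferential $\partial f(x)$ if $f(\exp_xv)\ge f(x)+\langle s,v\rangle$ for all $v\in T_xM$.

**Algorithm 3.1.** Subgradient Algorithm. The data are $x_1\in M$ and stepsizes $t_k>0$. Repeat the following for $k=1,2,\dots$

- Step 1. Take $s_k\in\partial f(x_k)$. If $s_k=0$, all later iterates equal $x_k$.
- Step 2. Otherwise, set $x_{k+1}=\exp_{x_k}(-t_ks_k/\|s_k\|)$.

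We say that the algorithm *converges on $M$* if the following holds for every convex $f$, every $x_1$, and all stepsizes with $\sum t_k=\infty$ and $\sum t_k^2<\infty$: one has $\liminf f(x_k)=f^*$, and $\{x_k\}$ converges to a minimizer whenever one exists.

**Theorem 3.1** (Ferreira and Oliveira). If $K\ge0$, the algorithm converges on $M$. Moreover, for all $y\in M$, whenever $s_k\neq0$,
$$d^2(x_{k+1},y)\le d^2(x_k,y)+t_k^2-2t_k\,[f(x_k)-f(y)]/\|s_k\|. \tag{3}$$

**Proof.** See Ref. 1, Lemma 4.1 and Theorem 5.1. □

We also consider arbitrary deterministic methods.

**Definition 3.1.** An *instance* for $\mathcal C$ consists of a smooth complete metric $g$ on $\mathbb R^n$ satisfying $\mathcal C$ and a smooth, convex, 1-Lipschitz function $f$ with a minimizer within $g$-distance 1 of the origin. A method does not know $g$ or $f$. It may make two kinds of queries.

- (Q1) For any point $x$ and vector $v$, it receives the whole curve $\tau\mapsto\exp_x(\tau v)$, $\tau\ge0$.
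- (Q2) For any points $x,y$, it receives all minimal geodesics from $x$ to $y$.

Each answer includes the germs of $g$ and $f$ at every point of the returned curves. After $N$ adaptive queries, the method outputs any point $\hat x$. Define
$$E_N(\mathcal C)=\inf_{\text{deterministic methods}}\ \sup_{\text{instances}}\ [f(\hat x)-f^*].$$

The answers determine all derivatives of $f$, the curvature, and parallel transport along the returned curves. They also provide distances and exact line searches. Returning the origin shows that $E_N(\mathcal C)\le1$.

## 4. Preliminary Results

We first reduce all flexible conditions to a single model.

**Lemma 4.1.** The interior $\mathcal C^\circ$ of a curvature condition is a curvature condition, and it contains every positive definite element of $\mathcal R_n$. If $\mathcal C$ is flexible, there is $\epsilon>0$ such that $\mathcal C^\circ$ contains every $R\in\mathcal R_n$ with
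$$R\ge\lambda(\widehat\Pi-\epsilon I)$$
for some $\lambda>0$ and some orthogonal projection $\Pi$ of rank $n-2$.

**Proof.** Properties (i)–(iii) pass to the interior. By (iii), an operator that exceeds an element of $\mathcal C$ by a positive definite operator lies in $\mathcal C^\circ$. If $P>0$ and $R_0\in\mathcal C$, then $P>tR_0$ for small $t>0$. Hence $P\in\mathcal C^\circ$.

Now let $R_0\in\mathcal C$ have $K(e_1,e_2)<0$. By (i), we may suppose that $\Pi$ has kernel $\operatorname{span}(e_1,e_2)$. Then $\widehat\Pi\ge0$, and its kernel is the line spanned by $e_1\wedge e_2$. The form $-R_0$ is positive on this line. Therefore, for a small $t>0$ and some $\epsilon>0$,
$$\widehat\Pi-tR_0\ge2\epsilon I .$$
The hypothesis on $R$ gives $R\ge\lambda tR_0+\lambda\epsilon I$, so $R\in\mathcal C^\circ$. □

We use the following cutoff. For each $\rho\in(0,1)$, there are $\sigma\in(0,\rho)$ and a smooth $\chi:[0,\infty)\to[0,1]$ such that
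$$\chi=1\text{ on }[0,\sigma],\qquad \chi=0\text{ on }[\rho,\infty),\qquad r|\chi'(r)|+r^2|\chi''(r)|\le\rho. \tag{4}$$
Indeed, compose a fixed smooth step function with $L^{-1}\log(r/\rho)$ and take $L$ large.

**Theorem 4.1.** Let $\mathcal C$ be flexible and $(g,f)$ admissible. Let $c:[a,b]\to M$ be a smooth embedded unit-speed arc with $(f\circ c)''>0$. Suppose that its acceleration $\kappa=\nabla_{c'}c'$ has support $J\subset(a,b)$.

For every open set $V\supset c(J)$ and every $\delta>0$, there is a $\delta$-modification in $V$, with $u=p=0$ on $c$, for which $c$ is a unit-speed geodesic.

**Proof.** Choose an orthonormal frame $e_1(\tau),\dots,e_{n-1}(\tau)$ normal to $c$. Use the coordinates
$$(\tau,y)\mapsto\exp_{c(\tau)}\Big(\sum_i y_ie_i(\tau)\Big)$$
on a thin, relatively compact tube $W$ around $c((a,b))$. We take $W$ so thin that $g$ lies between one half and twice the Euclidean coordinate metric. Put
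$$r=|y|,\qquad \ell(\tau,y)=\sum_i y_i\langle\kappa(\tau),e_i(\tau)\rangle,\qquad m_\sigma=\sqrt{r^2+\sigma^2}-\sigma .$$
Fix $\zeta\in C_c^\infty(V\cap W)$ with $0\le\zeta\le1$ and $\zeta=1$ near $c(J)$.

We shall choose $\eta>0$ small, and then $\rho$ small depending on $\eta$. With $\chi,\sigma$ as in (4), define
$$u=\chi(r)\,\ell-\eta\,\zeta\, m_\sigma,\qquad p=\eta\,\zeta\, m_\rho. \tag{5}$$
The term $\chi\ell$ makes $c$ a geodesic. The other term of $u$ preserves the curvature condition, and $p$ preserves convexity.

The function $\chi\ell$ is supported in
$$T=\{\tau\in J,\ r\le\rho\},$$
and $\zeta=1$ near $T$ when $\rho$ is small. Along $c$ we have $u=p=0$ and $\operatorname{grad}u=\kappa$. Thus $c$ is a unit-speed geodesic of $\tilde g=e^{2u}g$, by Lemma 2.1.

Below, $C$ and the constants in $O(\cdot)$ are independent of $\eta,\rho,\sigma$.

*Step 1: derivative estimates.* Put $q=\sqrt{r^2+\sigma^2}$. The coordinate Hessian of $m_\sigma$ has eigenvalue $0$ in the $\tau$ direction, $\sigma^2/q^3$ in the radial direction, and $1/q$ in the remaining $n-2$ directions. The functions $m_\sigma,m_\rho$, their first derivatives, and the Christoffel symbols are uniformly bounded. Hence, at each point, there is a $g$-orthogonal projection $\Pi$ of rank $n-2$ with
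$$\operatorname{Hess}(\zeta m_\sigma)\ge\frac{\zeta}{2q}\,\Pi-Cg. \tag{6}$$
The same computation gives $\operatorname{Hess}p\ge-C\eta g$ everywhere, and
$$\operatorname{Hess}p\ge\frac{\eta}{3\rho}\,|dy|^2-C\eta g\quad\text{on }T. \tag{7}$$

We have $|\ell|\le Cr$. Also, $q\le2r$ wherever a derivative of $\chi$ is nonzero. Therefore (4) gives
$$d(\chi\ell)=\chi\,d\ell+O(\rho),\qquad \|\operatorname{Hess}(\chi\ell)\|\le C(1+\rho/q). \tag{8}$$
Finally, $|u|\le C(\rho+\eta)$ and $|p|+\|dp\|\le C\eta$. So the modification is as small as required, and it remains to check admissibility.

*Step 2: outside $T$.* Here $\chi\ell$ vanishes and $\|du\|\le C\eta$. By (1), (2) and Step 1,
$$e^{2u}\tilde R\ge R-C\eta I,\qquad \widetilde{\operatorname{Hess}}(f+p)\ge\operatorname{Hess}f-C\eta g .$$
Nothing changes outside the compact support of $\zeta$. Thus both admissibility conditions hold outside $T$ for all small $\eta$, uniformly in $\rho$ and $\sigma$.

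*Step 3: curvature in $T$.* Here $\|du\|\le C$ and $q\le2\rho$. By (1), (6) and (8),
$$e^{2u}\tilde R\ \ge\ \frac{\eta}{2q}\,\widehat\Pi-C\Big(1+\frac\rho q\Big)I\ \ge\ \frac{\eta}{2q}\Big(\widehat\Pi-\frac{6C\rho}{\eta}\,I\Big).$$
Lemma 4.1 shows that $\tilde R\in\mathcal C^\circ$ when $\rho/\eta$ is small.

*Step 4: convexity in $T$.* Let $B=\operatorname{Hess}f+\chi\,\Gamma(d\ell,df)$, so that $\|B\|\le C$. By (2), (7) and (8),
$$\widetilde{\operatorname{Hess}}(f+p)\ge B+\frac{\eta}{3\rho}|dy|^2-C(\eta+\rho)g .$$
On the axis, $\operatorname{grad}\ell=\kappa$ is orthogonal to $c'$. Since
$$(f\circ c)''=\operatorname{Hess}f(c',c')+\langle\kappa,\operatorname{grad}f\rangle,$$
we obtain, at a point $(\tau,y)$ of $T$,
$$B(\partial_\tau,\partial_\tau)=(1-\chi(r))\operatorname{Hess}f(c'(\tau),c'(\tau))+\chi(r)\,(f\circ c)''(\tau)+O(\rho).$$
Both quantities in this convex combination are at least $2b_0$, for some fixed $b_0>0$. Consequently, for small $\eta,\rho$ and $X=X_0\partial_\tau+Y$, with $Y$ in the $y$ directions,
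$$\widetilde{\operatorname{Hess}}(f+p)(X,X)\ge b_0X_0^2-C|X_0||Y|+\Big(\frac{\eta}{3\rho}-C\Big)|Y|^2 .$$
This form is positive definite when $\rho/\eta$ is small. □

It follows that a geodesic can be turned uphill within an arbitrarily small ball.

**Corollary 4.1.** Let $\mathcal C$ be flexible, $(g,f)$ admissible, and $\gamma:[0,\infty)\to M$ a unit-speed geodesic. Suppose that
$$\tau_0>0,\qquad z=\gamma(\tau_0)\notin\gamma([0,\tau_0)),\qquad 0<\theta<\|\operatorname{grad}f(z)\| .$$
For every open set $V\ni z$ and every $\delta>0$, there are a $\delta$-modification $(\tilde g,\tilde f)$ in $V$, a unit-speed $\tilde g$-geodesic $\tilde\gamma$, and $\tau_1\in(\tau_0,\tau_0+\delta)$ such that
$$\tilde\gamma=\gamma\text{ on }[0,\tau_0],\qquad \tilde\gamma([\tau_0,\tau_1])\subset V,\qquad (\tilde f\circ\tilde\gamma)'\ge\theta\text{ on }[\tau_1,\infty).$$

**Proof.** After a $C^2$-small change of $f$ in $V$, we may assume that $G=\operatorname{grad}f(z)$ is not parallel to $\gamma'(\tau_0)$ and that still $\|G\|>\theta$. Write
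$$\gamma'(\tau_0)=\cos\vartheta_0\,e+\sin\vartheta_0\,e',\qquad e=G/\|G\|,\qquad 0<\vartheta_0<\pi,$$
with $e,e'$ orthonormal.

Take a smooth $\phi\ge0$ supported in $(0,1)$, and $\lambda>0$. Let $c=\gamma$ on $[0,\tau_0]$, and continue $c$ up to $\tau_1=\tau_0+\lambda$ by
$$\nabla_{c'}c'=\lambda^{-1}\phi\big((\tau-\tau_0)/\lambda\big)\big(\operatorname{grad}f-\langle\operatorname{grad}f,c'\rangle c'\big).$$
This curve has unit speed, and $(f\circ c)''\ge\operatorname{Hess}f(c',c')>0$.

Work in normal coordinates at $z$ and let $\lambda\to0$. By continuous dependence for differential equations, $c'(\tau_0+\lambda t)$ converges uniformly for $t\in[0,1]$ to $\cos\vartheta(t)\,e+\sin\vartheta(t)\,e'$, where
$$\vartheta'=-\phi\,\|G\|\sin\vartheta,\qquad \vartheta(0)=\vartheta_0 .$$
The solution stays in $(0,\pi)$. Fix $\phi$ with $\int\phi$ so large that $\|G\|\cos\vartheta(1)>\theta$.

Fix $a<\tau_0$ close to $\tau_0$, and shrink $V$ so that it misses $\gamma([0,a])$. For small $\lambda$, we have $c([\tau_0,\tau_1])\subset V$ and $(f\circ c)'(\tau_1)>\theta$. Also, the coordinate in the direction $e'$ increases strictly along $c|_{[a,\tau_1]}$, so this arc is embedded.

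Apply Theorem 4.1 to this arc, and extend $c$ as a geodesic $\tilde\gamma$ of the new metric. By convexity, $(\tilde f\circ\tilde\gamma)'$ cannot decrease after $\tau_1$. □

We also need a background metric. Let $\xi_1,\dots,\xi_n$ be the coordinates of $\mathbb R^n$, let $g_E$ be the Euclidean metric, and let $D$ denote Euclidean differentiation. For $\mu>0$, put
$$\omega=\sqrt{1+|x|^2},\qquad h=\mu(\xi_1+\omega),\qquad g_\mu=g_E+dh\otimes dh .$$

**Lemma 4.2.** The metric $g_\mu$ is complete, has positive definite curvature operator, and satisfies $g_E\le g_\mu\le(1+4\mu^2)g_E$. For this metric, $\operatorname{Hess}\xi_1<0$, and every smooth $F$ satisfies
$$\operatorname{Hess}F\ge D^2F-2\mu^2|DF|\,D^2\omega. \tag{9}$$

**Proof.** We have $|Dh|\le2\mu$, $\partial_1h>0$, and $D^2h=\mu D^2\omega>0$. The metric is that of the graph of $h$. By the Gauss equation, the eigenvalues of its curvature operator are products of two positive principal curvatures. The remaining claims follow from
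$$\operatorname{Hess}F=D^2F-\frac{\langle Dh,DF\rangle}{1+|Dh|^2}\,D^2h. \qquad\square$$

## 5. Convergence and Divergence of the Algorithm

The first theorem shows that a small perturbation can make the algorithm ascend at every step. For $k_0=1$, its only requirement on $x_1$ is that it not be the minimizer.

**Theorem 5.1.** Let $\mathcal C$ be flexible, let $(g_0,f_0)$ be admissible, and let $f_0$ have a minimizer $x_*$. Let $\sum t_k=\infty$. Suppose that the first $k_0\ge1$ iterates for $(g_0,f_0)$ satisfy
$$f_0(x_*)<f_0(x_1)<\dots<f_0(x_{k_0}).$$
For every $\delta\in(0,1)$, there is an admissible pair $(g,f)=(e^{2u}g_0,f_0+p)$, with $|u|,|p|,\|dp\|_{g_0}\le\delta$, such that:

- (a) $u=0$ near the first $k_0-1$ geodesic segments, and $p=0$ near $x_*,x_1,\dots,x_{k_0-1}$;
- (b) the iterates for $(g,f)$ starting at $x_1$ satisfy $f(x_k)\to\infty$ and
$$f(x_{k+1})\ge f(x_k)+(1-\delta)\,t_k\|\operatorname{grad}f(x_k)\|,\qquad k\ge k_0. \tag{10}$$

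**Proof.** Convexity along minimal geodesics from $x_*$ shows that $f_0$ has compact sublevel sets. It also shows that $\|\operatorname{grad}f_0\|$ is bounded away from zero outside each neighborhood of $x_*$. After decreasing $\delta$, we can therefore fix $b>0$ with the following property. For each pair within the stated bounds, the gradient has norm at least $b$ wherever the function value is at least $f_0(x_{k_0})$.

We modify the pair in stages $k=k_0,k_0+1,\dots$. Stage $k$ has total size at most $2^{-k}\delta$ and is supported in the unit $g_0$-ball about $x_k$. At its start, the current pair $(g,f)$ has iterates $x_1,\dots,x_k$ with strictly increasing values. Let $S$ be the union of $\{x_*,x_k\}$ and the first $k-1$ segments.

Near $x_k$, these segments consist of finitely many geodesic arcs containing $x_k$. Add to $f$ a $C^2$-small function that vanishes at $x_k$ and makes $\operatorname{grad}f(x_k)$ tangent to none of these arcs. Choose its support to miss $x_*$ and the earlier iterates. Put $G=\|\operatorname{grad}f(x_k)\|$, and let $\gamma$ be the unit-speed geodesic leaving $x_k$ in the direction $-\operatorname{grad}f(x_k)$.

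For small $\tau_0>0$, the point $z=\gamma(\tau_0)$ lies outside $S\cup\gamma([0,\tau_0))$, and
$$\|\operatorname{grad}f(z)\|>\theta:=(1-\delta/2)G .$$
Apply Corollary 4.1 in a small neighborhood $V$ of $z$ disjoint from $S$, with $\tau_1<t_k$. The earlier steps and the direction at $x_k$ are unchanged. The next iterate is $x_{k+1}=\tilde\gamma(t_k)$, and
$$\tilde f(x_{k+1})\ge\tilde f(\tilde\gamma(\tau_1))+\theta(t_k-\tau_1).$$
The right side tends to $f(x_k)+\theta t_k$ as $\tau_0$, $V$ and the parameter $\delta$ of the corollary shrink. Thus we can arrange (10). Later stages change none of the quantities in this inequality.

Summing (10) gives
$$f_0(x_k)\ge f_0(x_{k_0})-\delta+(1-\delta)\,b\sum_{j=k_0}^{k-1}t_j\longrightarrow\infty .$$
Hence each compact set is affected by only finitely many stages. The limiting pair is therefore smooth and satisfies the curvature and Hessian conditions. Its metric is complete because $|u|\le\delta$. Properties (a) and (b) hold by construction. □

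Divergence need not be confined to a null set of starting points.

**Theorem 5.2.** Let $\mathcal C$ be flexible, $\sum t_k=\infty$, and $\delta>0$. There are an admissible pair $(g,f)$ on $\mathbb R^n$ and a nonempty open set $U$ such that:

- (a) $e^{-\delta}g_E\le g\le e^{\delta}g_E$, and $f$ has a unique minimizer;
- (b) $f(x_k)\to\infty$ for every starting point in $U$.

**Proof.** We arrange that two steps send an open set to a single point, and then apply Theorem 5.1.

Choose $\vartheta\in(0,\pi/2)$ with $4t_1\sin\vartheta\le t_2$. For $L\ge1$ and $\nu>0$, put
$$f_0=\tfrac12\Big(\xi_1^2+L\sum_{i\ge2}\xi_i^2\Big),\qquad x_1=-\nu(\cos\vartheta,\,L^{-1}\sin\vartheta,\,0,\dots,0).$$
First use the Euclidean metric, and let $\nu\to0$ and $L\to\infty$. The first step has direction $(\cos\vartheta,\sin\vartheta,0,\dots,0)$, and the direction of the second tends to $-e_2$. The values of $2f_0/L$ at $x_1,x_2,x_3$ tend to
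$$0,\qquad (t_1\sin\vartheta)^2,\qquad (t_2-t_1\sin\vartheta)^2 .$$
We can thus fix $\nu,L$ so that $0<f_0(x_1)<f_0(x_2)<f_0(x_3)$ and the two segments are not parallel at $x_2$.

These properties persist for $g_\mu$ when $\mu$ is small, since $g_\mu\to g_E$ uniformly, and smoothly on compact sets. For the same reason, the two segments are minimal, the distance is smooth near $(x_1,x_2)$ and $(x_2,x_3)$, and the sphere of radius $t_i$ about $x_{i+1}$ has positive definite second fundamental form at $x_i$, for $i=1,2$. Since $D^2\omega\le g_E/\omega$, inequality (9) and Lemma 4.1 show that $(g_\mu,f_0)$ is admissible for small $\mu$. From now on we use $g_\mu$.

Near $x_2$, let $\varphi_2=d(\cdot,x_3)-t_2$. The first segment is not normal to the sphere $\{\varphi_2=0\}$. So this sphere contains a smooth curve $b(t)$ with
$$b(0)=x_2,\qquad \tfrac{d}{dt}\,d(x_1,b(t))\big|_{t=0}=-1 .$$
By the implicit function theorem, the equations
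$$d\big(x,b(\varphi_1(x))\big)=t_1,\qquad \varphi_1(x_1)=0,$$
define a smooth function $\varphi_1$ near $x_1$. Its level sets are pieces of spheres of radius $t_1$, and $-\operatorname{grad}\varphi_1$ points toward their centers.

For $i=1,2$, put
$$F_i=f_0(x_i)+\|\operatorname{grad}f_0(x_i)\|\,\varphi_i+A\varphi_i^2 .$$
At $x_i$, this function has the same value and differential as $f_0$. Its Hessian there is positive definite for large $A$, because $\operatorname{Hess}\varphi_i$ is positive definite on $\ker d\varphi_i$.

Near $x_i$, replace $f_0$ by $f_0+\chi(r)(F_i-f_0)$, where $r=d(\cdot,x_i)$ and $\chi$ is as in (4). Since $F_i-f_0$ vanishes to second order at $x_i$, the new Hessian equals
$$(1-\chi)\operatorname{Hess}f_0+\chi\operatorname{Hess}F_i+O(\rho).$$
It is positive definite for small $\rho$.

For the new function, the first step sends every $x$ close to $x_1$ to $b(\varphi_1(x))$, and the second step sends that point to $x_3$. Apply Theorem 5.1 with $k_0=3$. By its part (a), all starting points in some neighborhood $U$ of $x_1$ still reach $x_3$ in two steps, and the origin is still the minimizer. This proves (b). Taking $\mu$ and the modification small gives (a). □

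Changing the algorithm does not restore a deterministic complexity bound.

**Theorem 5.3.** Let $\mathcal C$ be flexible and $0<\beta\le1/10$. For every $N\ge1$ and every deterministic method with $N$ queries, there is an instance on which
$$f(\hat x)-f^*\ge1-8\beta .$$
Its manifold is $e^{2\beta}$-bi-Lipschitz to Euclidean space, and $\operatorname{Hess}f>0$. In particular, $E_N(\mathcal C)=1$ for all $N$.

**Proof.** Start from the metric $g_\beta$ of Lemma 4.2 and the function
$$f_0=(1-3\beta)\sqrt{\beta^2+\xi_1^2}+\beta\,\omega .$$
Its minimizer is $0$, and $|Df_0|\le1-2\beta$. By (9), $\operatorname{Hess}f_0\ge(\beta-2\beta^2)D^2\omega>0$, so the pair is admissible. At points with $\xi_1\ge1-3\beta$, direct differentiation gives
$$\|\operatorname{grad}f_0\|>\tfrac12,\qquad df_0(X)\le\beta\quad\text{if }\|X\|=1\text{ and }d\xi_1(X)\le0. \tag{11}$$

The oracle maintains an admissible pair $(g,f)=(e^{2u}g_\beta,f_0+p)$, a diffeomorphism $\Phi$ of $\mathbb R^n$, and a level $c\in(1-3\beta,1-2\beta)$. It preserves two properties.

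- (I) The pair $(\Phi^*g,f\circ\Phi)$ is consistent with all answers given so far.
- (II) The open half-space $H_c=\{\xi_1>c\}$ contains $\Phi(0)$, the compact supports of $u$ and $p$, and the images under $\Phi$ of all returned curves.

Initially $u=p=0$, and $\Phi$ is translation by $(1-2\beta)e_1$.

Every $g$-geodesic segment with endpoints in $H_c$ lies in $H_c$. Otherwise $\xi_1$ would have an interior minimum along it, at a point near which $g=g_\beta$. This contradicts $\operatorname{Hess}\xi_1<0$.

*Placing a point.* Suppose that the method names a point $x$. If $\xi_1(\Phi(x))<c$, compose $\Phi$ with a diffeomorphism, compactly supported in $\{\xi_1<c\}$, that moves $\Phi(x)$ above the level $1-3\beta$. This changes no earlier answer. Then lower $c$, keeping it above $1-3\beta$, so that $\Phi(x)\in H_c$.

We do this in turn for each point of a query, and finally for the output $\hat x$. Below, queries and answers are described through $\Phi$.

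*Query (Q2).* Answer according to the current pair. The returned geodesics lie in $H_c$, as shown above.

*Query (Q1).* If the requested geodesic stays in $H_c$, return it. Otherwise, parametrize it as $\gamma$ with unit speed. Since $\operatorname{Hess}\xi_1<0$ near the level $c$, it passes strictly below that level. Choose
$$1-3\beta<c''<c'<c$$
so that $\gamma$ reaches the level $c'$, and let $z=\gamma(\tau_0)$ be the first point where it does so.

Apply Corollary 4.1 with $\theta=1/2$ in a small ball $V$ about $z$ contained in $\{c''<\xi_1<c\}$. Take the size of the modification, measured with $g_\beta$, to be at most $\beta/N$.

The new geodesic $\tilde\gamma$ lies in $H_{c''}$ up to time $\tau_1$. If it later reached the level $c''$, then at the first such time (11) would give $(\tilde f\circ\tilde\gamma)'\le\beta$. This is impossible, because that derivative is at least $1/2$. Hence all of $\tilde\gamma$ lies in $H_{c''}$. Return it, and replace $c$ by $c''$.

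We check (I). Earlier curves and the germs along them are unchanged, because they avoid $V$. For each of the finitely many earlier queries $(x,y)$ of type (Q2), the point $z$ lies on no minimal geodesic from $x$ to $y$. Thus
$$d(x,z)+d(z,y)>d(x,y).$$
If $V$ and the modification are small enough, every curve from $x$ to $y$ meeting $V$ still has length greater than the old $d(x,y)$. So the set of minimal geodesics is also unchanged.

*The final instance.* At the end, $|u|,|p|,\|dp\|_{g_\beta}\le\beta$. The point $\Phi(0)$ has not moved, and $f=f_0$ near $0$, so $0$ still minimizes $f$. Moreover,
$$\|df\|_g\le e^\beta(1-\beta)\le1,\qquad d(\Phi(0),0)\le e^\beta\sqrt{1+4\beta^2}\,(1-2\beta)\le1 .$$
Therefore $(\Phi^*g,f\circ\Phi)$ is an instance, with the stated bi-Lipschitz bound. By (I), the method outputs $\hat x$ on it. Since $\xi_1(\Phi(\hat x))>1-3\beta$, its error is at least
$$(1-3\beta)(1-4\beta)-\beta\ge1-8\beta. \qquad\square$$

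We can now state the main result.

**Theorem 5.4.** Let $n\ge2$, and let $\mathcal C\subset\mathcal R_n$ be a curvature condition in the sense of Definition 2.1. The following are equivalent.

- (a) Every element of $\mathcal C$ has nonnegative sectional curvature.
- (b) Algorithm 3.1 converges on every complete $n$-manifold satisfying $\mathcal C$.
- (c) There is a sequence with $\sum t_k=\infty$ such that, on every such manifold and for every smooth convex function with a minimizer, the iterates are bounded for almost every starting point.
- (d) $E_N(\mathcal C)\le N^{-1/2}$ for every $N\ge1$.
- (e) $E_N(\mathcal C)<1$ for some $N\ge1$.

**Proof.** Theorem 3.1 gives (a)⇒(b). The implications (b)⇒(c) and (d)⇒(e) are immediate.

For (a)⇒(d), we recall the standard argument (cf. Ref. 5). Start at the origin and take $t_k=N^{-1/2}$. Then $N$ queries provide $x_1,\dots,x_N$ and their values. If some $s_k$ is zero, a minimizer has been found. Otherwise, sum (3) with $y$ a nearest minimizer. Since $\|s_k\|\le1$,
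$$2N^{-1/2}\sum_{k=1}^N[f(x_k)-f^*]\le2 .$$
Hence the best iterate has error at most $N^{-1/2}$.

If (a) fails, then $\mathcal C$ is flexible. In that case (c) fails by Theorem 5.2, and (e) fails by Theorem 5.3. □

The next theorem concerns lower bounds that are not scale invariant. We write $a_+=\max\{a,0\}$.

**Theorem 5.5.** Let $M$ be complete. Suppose that, for some $L\ge0$ and $0\le\alpha<1/2$,
$$K(v,w)\ge-L\,\big(1+\operatorname{Ric}(v,v)_+\big)^\alpha \tag{12}$$
for all orthonormal $v,w$. Then Algorithm 3.1 converges on $M$.

**Proof.** Constants $C$ now depend only on $n,L,\alpha$. Applying (12) to vectors with $\operatorname{Ric}(v,v)\le0$ gives $\operatorname{Ric}\ge-(n-1)L$.

Let $c:[0,d]\to M$ be a unit-speed minimal geodesic from $x$ to $y\ne x$. Put $\varrho=\operatorname{Ric}(c',c')$ and $l=\min\{d,1\}/2$. For $0<a\le l/2$, let $\phi$ be the piecewise linear function that equals 1 on $[a,2a]$ and vanishes outside $(0,3a)$. The second variation formula gives
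$$\int\phi^2\varrho\le(n-1)\int\phi'^2=2(n-1)/a .$$
With the lower Ricci bound, this yields $\int_a^{2a}(1+\varrho_+)\le C/a$. By the Hölder inequality,
$$\int_a^{2a}(1+\varrho_+)^\alpha\le Ca^{1-2\alpha}.$$
Sum over $a=2^{-j}l$, $j\ge1$. Since $\alpha<1/2$, we obtain
$$\int_0^l(1+\varrho_+)^\alpha\le C. \tag{13}$$

Take a unit vector $X\in T_xM$, extended along $c$ by parallel transport. Let $\lambda(t)$ be the length of the curve
$$\tau\mapsto\exp_{c(\tau)}\big(t(1-\tau/l)_+X(\tau)\big).$$
Then $\lambda(t)\ge d(\exp_x tX,y)$, with equality at $t=0$. The variation formulas, (12) and (13) give
$$\lambda'(0)=-\langle X,c'(0)\rangle,\qquad \lambda''(0)\le1/l+C .$$

Put $\Psi=\sqrt{1+d^2(\cdot,y)}$. The function $\sqrt{1+\lambda(t)^2}$ touches $\Psi(\exp_x tX)$ from above at $t=0$. Its second derivative there is at most
$$1+\min\{d,1\}(1/l+C)\le C+3 .$$
Near $y$, the function $\Psi$ is smooth, with Hessian $g$ at $y$. As $x$ and $X$ were arbitrary, $\Psi(\gamma(t))-Ct^2$ is concave along every unit-speed geodesic $\gamma$, after enlarging $C$. Using the value of $\lambda'(0)$ and the subgradient inequality, we get
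$$\Psi(x_{k+1})\le\Psi(x_k)-\frac{t_k\,[f(x_k)-f(y)]}{\|s_k\|\,\Psi(x_k)}+Ct_k^2. \tag{14}$$

We conclude as in Ref. 1, assuming that no $s_k$ is zero. Suppose that $\liminf f(x_k)>f(y)$ for some $y$. By (14), $\{x_k\}$ is bounded. Then $\{\|s_k\|\}$ is bounded, since convex functions are locally Lipschitz. Summing (14) now gives $\sum t_k<\infty$, a contradiction. Hence $\liminf f(x_k)=f^*$.

If a minimizer exists, (14) shows that $\{x_k\}$ is bounded, so some cluster point $y$ is a minimizer. For this $y$, inequality (14) implies that $\Psi(x_k)$ converges. Its limit must be 1, and so $x_k\to y$. □

Two examples illustrate the scope of these results.

**Example 5.1.** Let $n\ge3$, and let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the curvature operator. Each of the following is a flexible curvature condition:

- positive scalar curvature;
- positive Ricci curvature;
- $\lambda_1+\lambda_2>0$, that is, 2-positive curvature operator;
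- $\lambda_1+\epsilon\lambda_2>0$, for any fixed $\epsilon>0$;
- $K(v,w)\ge-\epsilon\operatorname{Ric}(v,v)$ for all orthonormal $v,w$, for any fixed $\epsilon>0$.

Indeed, each contains $\widehat\Pi-tI$ for small $t>0$, with $\Pi$ as in Lemma 4.1. Thus the algorithm converges under $\lambda_1\ge0$, but can diverge under $\lambda_1+\epsilon\lambda_2>0$, however small $\epsilon$ is. The last item shows that Theorem 5.5 is false for $\alpha=1$ and every $L>0$.

On the other hand, (12) has properties (i) and (iii) of Definition 2.1. For $\alpha,L>0$ and any $t>0$, it holds for $\lambda\widehat\Pi-tI$ when $\lambda$ is large. So it admits arbitrarily negative sectional curvatures, and scale invariance cannot be dropped from Theorem 5.4.

**Example 5.2.** Let $\mathcal C$ be positive Ricci curvature, with $n\ge3$. A method using a bounded number of random bits is a finite list of deterministic methods. Run them one after another and treat their outputs as queries. The proof of Theorem 5.3 then gives one instance on which all of them fail.

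Continuous randomization behaves differently on the same instances. Choose $v$ uniformly in the ball of radius 2 in the tangent space at the origin, and let $0<\epsilon\le1$. By the bi-Lipschitz bound, the ball of radius $\epsilon$ about the minimizer has at least $4^{-n}$ times the Euclidean volume. Since $\operatorname{Ric}\ge0$, the exponential map does not increase volume before the cut locus. Hence
$$\mathbb P\big[f(\exp_0v)-f^*\le\epsilon\big]\ge(\epsilon/8)^n .$$
Random search therefore has a finite complexity bound on a class of problems where no deterministic method has one.

## 6. Conclusions

The hypothesis $K\ge0$ entered Ref. 1 through the Toponogov theorem. Theorem 5.4 shows that it belongs to the problem itself. Among scale-invariant pointwise lower curvature bounds, it is necessary both for convergence of the subgradient algorithm and for any nontrivial deterministic guarantee in the model of Definition 3.1.

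The divergent examples depend on the stepsize sequence. The lower bound of Theorem 5.3 uses the fact that the metric is learned through queries, whereas in Refs. 7–10 the manifold is known in advance.

Our construction gives no upper bound on the curvature and no lower bound on the injectivity radius. It therefore leaves open the behavior of the algorithm on Einstein manifolds. It also remains to decide whether Theorem 5.5 holds for $1/2\le\alpha<1$.
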